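# Generalized reciprocity with bounded losses: one network dimension versus two

Claude

*Autonomous unpublished manuscript*

## Abstract

State-based generalized reciprocity maximizes cooperation on a network subject to nobody losing in the long run. It relies on an unbounded accumulated payoff, so an individual with a good past can later be made to lose arbitrarily much. We ask whether the guarantee can be improved to a cap $K$ on the expected loss from any moment onward. We use the asynchronous form of Stojkoski's model, with a common benefit to cost ratio $b/c>1$, uniform presence across dimensions, and anonymous rules that treat all dimensions alike.

On connected one-dimensional networks, a cap independent of the population size $N$ reproduces the steady state to any given accuracy, provided that the degrees are bounded or that $b/c$ exceeds the threshold for full cooperation by a fixed margin. With two dimensions this is impossible. For every $b/c>1$ we construct bounded-degree networks that satisfy the threshold condition, in each dimension and jointly, on which total cooperation is $O(K+1)$ instead of $N$. At a ratio tuned to the network, total cooperation remains $O(1)$ until $K$ is exponential in $N$, although nine tenths of the population cooperate unconditionally in the steady state. For bounded degrees, both the linear and the exponential order are optimal.

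## 1 Introduction

Generalized reciprocity is an attractive explanation of cooperation because it asks little of the individual. Nobody has to recognize a partner or follow reputations. Help received raises an internal state, and a higher state makes the individual more likely to help whoever asks next.

The thesis of Stojkoski [1], building on [2, 3], develops this idea with the accumulated payoff as the state. Its steady state is the highest level of cooperation at which no payoff is negative. Everybody cooperates exactly when $b/c\geq Z_{\max}$, where $Z$ is the neighborhood importance index. This criterion has the same form for any number of network dimensions.

The protection from exploitation is, however, only asymptotic. A successful individual accumulates an ever larger payoff, and keeps helping for an ever longer time if its neighbors turn to defection. The rule also needs a state of unbounded range, which an energy reserve or a finite memory cannot provide. We therefore study the *exposure* of a rule, the largest expected net loss that can be inflicted on it from any of its states. The table gives the worst-case exposure needed to reproduce the steady state to a fixed accuracy, in the model of Section 2.

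| | One dimension | Two dimensions, degrees below a large constant |
|---|---|---|
| $b/c$ fixed and above $Z_{\max}$ by a small fixed margin | $O(1)$, for arbitrary degrees | $\Theta(N)$ |
| $b/c$ ranging over an interval $[r',r]$, $1<r'<r$ | $O(1)$, for bounded degrees | $e^{\Theta(N)}$ |

Thus the guarantee of [1] can be strengthened in one dimension, but not in two. In our example each dimension alone sustains almost full cooperation with constant exposure. Cooperation collapses because one state serves both dimensions, the feature that in [1, 3] lets one dimension support another.

Models of generalized reciprocity with a short memory have mostly been studied through competition between strategies [4–7]. Bounded balances also appear in scrip systems [8], where money is conserved, and in credit networks [9], where accounts are bilateral. We know of no earlier bounds on the exposure needed to attain the steady state of [1–3].

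The upper bounds use a connection with the Moran process on graphs [10]. It is an instance of the classical duality between biased voter models and branching coalescing walks (see [11]). We build on the inverse-degree potential for that process [12, 13], and combine it with a function of the number of mutants. This removes the dependence on degree ratios found in the fixation bound of [14]. A second ingredient is a busy-time argument in the style of queueing networks [15]. The lower-bound example is inspired by the washout of populations in rivers [16] and by Parrondo's ratchet [17].

The paper is organized as follows. Section 2 describes the model and Section 3 states the results. Section 4 proves the upper bounds, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Model

### 2.1 Network interactions

A population $\mathcal N$ of $N\geq2$ individuals interacts in $L$ dimensions. Dimension $l$ is a simple undirected graph without isolated vertices, with adjacency matrix $A^{[l]}$ and degrees $d_i^{[l]}\leq\Delta$. The union of the dimensions is connected. Payoffs are measured in units of $c$, so helping costs $1$ and yields $r=b/c>1$ to the recipient.

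We use the interactions of [1, Section 3.2] with uniform presence, replacing synchronous rounds by Poisson clocks. Each individual, at rate $L$, picks a uniform dimension and asks a uniform neighbor in it for help. The neighbor is present with probability $1/L$. Requests from $i$ therefore *reach* $j$ at rate
$$
a_{ij}=\frac1L\sum_l\frac{A^{[l]}_{ij}}{d_i^{[l]}},\qquad \sum_j a_{ij}=1 .
$$
The total rate at which requests reach $j$ is $Z_j=\sum_i a_{ij}$, the neighborhood importance index of [1]. We have $1\leq Z_{\max}\leq\Delta$, and the smallest positive rate satisfies $a_{\min}\geq1/(L\Delta)$.

### 2.2 Deterministic approximation

If each $j$ helps with probability $p_j$, the payoff rate of $i$ is
$$
y_i(\mathbf p)=r\sum_j a_{ij}p_j-Z_ip_i .
$$
Up to a constant factor this is the deterministic payoff of [1]. Call $\mathbf p\in[0,1]^N$ *feasible* if all $y_i(\mathbf p)\geq0$. The feasible set is compact and closed under coordinatewise maxima, so it has a largest element $\mathbf p^*$. This is the steady state as characterized in [1, Eq. (7)]. In particular, $\mathbf p^*=\mathbf 1$ if and only if $r\geq Z_{\max}$.

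### 2.3 Behavioral update mechanisms

A *rule* has a countable set of states $\omega$ and a willingness $p(\omega)\in[0,1]$. The state is updated, possibly at random, after three kinds of events:

1. A request reaches the individual, who grants it with probability $p(\omega)$. The update may depend on this decision.
2. A request of its own is granted.
3. A request of its own fails.

As in [1], neither the decision nor the update depends on the partner or the dimension. Different individuals may use different rules, tailored to the network, and they randomize independently. The level of cooperation of $i$ is
$$
\bar p_i=\limsup_{T\to\infty}\frac1T\int_0^T \mathbb E\,p_i(\omega_i(t))\,dt .
$$

Consider an opponent who sees the state, chooses the events one at a time, and stops at will within a bounded number of steps. Let $V(\omega)\geq0$ be the supremum of the expected net loss, (helps given) $-\,r\cdot$(helps received), that the opponent can cause from state $\omega$. The **exposure** of the rule is $\sup_\omega V(\omega)$.

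The opponent can play any one event and then continue almost optimally. Hence the next state $\omega'$ satisfies, for the three kinds of events respectively,
$$
\mathbb E V(\omega')\leq V(\omega)-p(\omega),\qquad
\mathbb E V(\omega')\leq V(\omega)+r,\qquad
\mathbb E V(\omega')\leq V(\omega). \tag{1}
$$
For a rule of finite exposure, $V$ plus the accumulated loss is therefore a supermartingale in any environment. If all exposures are finite, every limit point of the time-averaged expected willingness is feasible, and so $\bar{\mathbf p}\leq\mathbf p^*$.

The rule of [1] has infinite exposure. A rule that pays for help out of a reserve confined to $[0,K]$, replenished only by the benefits it receives, has exposure at most $K$. A deterministic rule with $m$ states either can be exploited without limit or has exposure below $m$, since in the latter case no cycle of states has positive loss.

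All our upper bounds use the following **counter rule** with capacity $M\geq1$. The state is $X_i\in\{0,\dots,M\}$. The individual helps if and only if $X_i\geq1$, and after helping it lowers $X_i$ by one with probability $1/r$. When helped, it raises $X_i$ by one unless $X_i=M$. The loss plus $rX_i$ is a supermartingale, so the exposure is at most $rM$.

We always start with at least one positive counter. The counters then never all vanish, and the state in which all equal $M$ is always reachable. Thus there is a unique stationary law on the nonzero states, and under it $\bar p_i=\mathbb P(X_i\geq1)$.

## 3 Results

Throughout, $0<\delta<1$.

**Theorem 1. Bounded exposure suffices in one dimension.** *Let $L=1$ and let everybody use the counter rule.*

*(a) If $Z_{\max}\leq Z<r$, then $\bar p_i\geq1-CM^{-\gamma}$ for all $i$, where $C,\gamma>0$ depend only on $r$ and $Z$.*

*(b) For every $r>1$, we have $\bar{\mathbf p}\geq(1-\delta)\mathbf p^*$ whenever $M\geq C(r)\Delta^{14}\delta^{-6}$.*

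**Theorem 2. Collapse of cooperation in two dimensions.** *Let $1<r'<r$. There are constants $C,\Delta,\gamma>0$ and $Z<r$, and two-dimensional networks with arbitrarily large $N$, with the following properties. Each dimension is connected, has degrees at most $\Delta$, and taken alone has $Z_{\max}\leq Z$. Moreover, for all initial states:*

*(a) At ratio $r$ we have $\mathbf p^*=\mathbf 1$, but any rules with exposure at most $K$ give*
$$\sum_i\bar p_i\leq C(K+1).$$

*(b) At some ratio in $(r',r)$, depending on the network, at least $9N/10$ individuals have $p_i^*=1$, but any rules with exposure at most $e^{\gamma N}$ give*
$$\sum_i\bar p_i\leq C .$$

**Theorem 3. Matching upper bounds.** *Let everybody use the counter rule, with any number $L$ of dimensions.*

*(a) If $Z_{\max}\leq Z<r$, then $\bar p_i\geq1-\delta$ for all $i$ whenever $M\geq C(r,Z)\,[N\log(2L\Delta)+\log(1/\delta)]$.*

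*(b) For every $r>1$, we have $\bar{\mathbf p}\geq(1-\delta)\mathbf p^*$ whenever $M\geq C(r)(L\Delta^2)^{8N}\delta^{-6}$.*

The constant $C(r)$ is bounded on compact subsets of $(1,\infty)$.

Theorem 2 is also a lower bound on memory. In the setting of part (b), deterministic rules that cannot be exploited without limit achieve total cooperation above $C$ only if some individual stores $\Omega(N)$ bits. That is the order of a reputation table for the entire population, although each individual has boundedly many neighbors.

## 4 Cooperation dynamics of the counter rule

Split the requests from $i$ that reach $j$ into two independent Poisson processes: *debited* requests, of rate $a_{ij}/r$, and *free* requests, of rate $a_{ij}(1-1/r)$. Granting a request lowers $X_j$ exactly when the request is debited. Requests that reach nobody have no effect and are ignored in this section.

For the stationary process, put
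$$
H_i(t)=\int_0^t\mathbf 1\{X_i(s)\geq1\}\,ds,\qquad \eta(\tau)=\max_i\mathbb E\,e^{-H_i(\tau)} .
$$
We first show that $\eta(\tau)$ is small, so that everybody is occasionally willing to help. We then amplify this to the steady state.

### 4.1 Duality with the Moran process

Let $\mathbf v>0$ solve $\sum_j a_{ij}v_j=Z_iv_i$, with $\max_i v_i=1$. It is a rescaled stationary law of the chain that jumps from $j$ to $i$ at rate $a_{ij}$. For $L=1$ we have $v_i=d_{\min}/d_i$. In general, neighbors satisfy $v_i\geq a_{ij}v_j/Z_i\geq v_j/(L\Delta^2)$, so $v_{\min}\geq(L\Delta^2)^{1-N}$.

Set $\beta=\sqrt r-1$ and $\kappa_0=(1-r^{-1/2})^2$.

**Lemma 4. Occasional cooperation.** *For every capacity $M$ and every $\tau>0$:*

*(a) $\eta(\tau)\leq\exp(-\kappa_0a_{\min}v_{\min}\tau)$.*

*(b) If $L=1$ and $Z_{\max}\leq Z<r$, then $\eta(\tau)\leq C\tau^{-\alpha/2}$, where $C,\alpha>0$ depend only on $r$ and $Z$.*

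*Proof.* Start the counters at $M$ at a time $-t_0<0$. Drive a second system $\xi$ of capacity one, started from all ones, by the same requests. Every request preserves $X\geq\xi$. A request from $i$ to $j$ replaces $\xi_i$ by $\max(\xi_i,\xi_j)$ and, if debited, sets $\xi_j$ to zero.

The event that $\xi$ vanishes on a set $S$ can therefore be traced backward in time. Passing a request from $i$ to $j$, we add $j$ to $S$ if $i\in S$, and we remove $j$ if $i\notin S$ and the request is debited. For each pair $i\in S$, $j\notin S$, this gives the transitions
$$
S\to S\cup\{j\}\ \text{ at rate }a_{ij},\qquad S\to S\setminus\{i\}\ \text{ at rate }a_{ji}/r .
$$
This is the Moran process with mutant fitness $r$. Denote its generator by $\mathcal A$.

Fix an individual $o$ and an independent rate-one Poisson set $\Pi\subset[0,\tau]$. Then $\mathbb Ee^{-H_o(\tau)}$ is at most the probability that $\xi_o=0$ throughout $\Pi$. Run $S$ backward from time $\tau$, starting empty and adding $o$ at the times of $\Pi$. The event in question says that $S$ is empty at time $-t_0$.

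Suppose $F\geq0$ is decreasing in $S$, with $F(\emptyset)=1$ and $\mathcal AF\leq0$. Let $f(s)$ be the mean of $F(S)$ after $s\leq\tau$ units of backward time. Beyond backward time $\tau$, $F(S)$ is a supermartingale, so the probability above is at most $f(\tau)$. Letting $t_0\to\infty$ gives $\mathbb Ee^{-H_o(\tau)}\leq f(\tau)$ in the stationary law. It remains to choose $F$.

(a) Summing the equations for $\mathbf v$ over $S$ gives
$$
J(S):=\sum_{i\in S,\,j\notin S}a_{ij}v_j=\sum_{i\in S,\,j\notin S}a_{ji}v_i .
$$
Let $G(S)=\prod_{i\in S}(1+\beta v_i)^{-1}$. Adding $j$ multiplies $G$ by at most $1-\beta v_j/(1+\beta)$, and removing $i$ multiplies it by $1+\beta v_i$. Hence
$$
\frac{\mathcal AG}{G}\leq-\beta\Big(\frac1{1+\beta}-\frac1r\Big)J=-\kappa_0J. \tag{2}
$$
Take $F=G$, except that $F(\mathcal N)=0$. For nonempty $S\neq\mathcal N$ we have $J\geq a_{\min}v_{\min}$. At $S=\emptyset$, adding $o$ lowers $F$ by at least $\kappa_0v_{\min}$. Thus $f'\leq-\kappa_0a_{\min}v_{\min}f$, which proves (a).

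(b) Let $S\neq\mathcal N$ have size $k\geq1$, and put
$$
O=\sum_{i\in S,\,j\notin S}a_{ij},\qquad I=\sum_{i\in S,\,j\notin S}a_{ji}.
$$
Choose $\Lambda>1$ with $Z':=Z/(1-1/\Lambda)<r$. A member of $S$ with $d_i>\Lambda k$ contributes at most $Z$ to $I$ and at least $1-1/\Lambda$ to $O$. A member with $d_i\leq\Lambda k$ has $v_i\geq1/(\Lambda k)$. Therefore
$$
I\leq Z'O+\Lambda kJ. \tag{3}
$$
Also $O\geq1/k$, because some member of $S$ has a neighbor outside $S$ and at most $k-1$ neighbors inside.

Set $\alpha=\kappa_0/(2\beta+\Lambda)<1$, and choose $k_0\geq1$ with $k_0/(k_0+2)>Z'/r$. Define
$$
\varphi(k)=\prod_{h=1}^k\Big(1+\frac{\alpha}{h+k_0}\Big)^{-1},\qquad F(S)=G(S)\,\varphi(|S|),
$$
again with the exception $F(\mathcal N)=0$. An addition multiplies $\varphi$ by at most $1-\alpha/(k+k_0+2)$. A removal multiplies it by $1+\alpha/(k+k_0)$. The products of the relative changes of $G$ and $\varphi$ contribute at most $2\alpha\beta J$ to $\mathcal AF/F$. By (2) and (3),
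$$
\begin{aligned}
\frac{\mathcal AF}{F}&\leq-\kappa_0J+2\alpha\beta J-\frac{\alpha O}{k+k_0+2}+\frac{\alpha I}{r(k+k_0)}\\
&\leq-\frac{\alpha O}{k+k_0}\Big(\frac{k_0}{k_0+2}-\frac{Z'}r\Big)\leq-\frac{\kappa_1}{k^2}.
\end{aligned}
$$
Here and below $\kappa_1,\kappa_2,\kappa_3>0$ depend only on $r$ and $Z$. Since $F\leq\varphi(k)\leq Ck^{-\alpha}$, we get $\mathcal AF\leq-\kappa_2F^{1+2/\alpha}$. At $S=\emptyset$, adding $o$ lowers $F$ by at least $1-\varphi(1)$. Jensen's inequality now gives $f'\leq-\kappa_3f^{1+2/\alpha}$, and integration proves (b). ∎

The same duality shows that, for $M=1$, the cooperation level $\bar p_i$ equals the fixation probability of a mutant of fitness $b/c$ placed at $i$. The index $Z_i$ is the temperature of vertex $i$ in the sense of [10].

### 4.2 Amplification

Define $\Psi(\mathbf q)_i=\min\{1,(r/Z_i)\sum_ja_{ij}q_j\}$.

**Lemma 5. Amplification of cooperation.** *Let $\tau\geq1$ and $k\geq1$. Suppose that $\mathbf q^0,\dots,\mathbf q^k$ have all entries at least $\mu>0$, that $\mathbf q^0\leq\mathbf 1/\tau$, and that $\mathbf q^{h+1}\leq\Psi(\mathbf q^h)$ for $h<k$. Then*
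$$
\bar{\mathbf p}\geq\Big(1-e\,\eta(\tau)-\frac{8kZ_{\max}}{\mu\sqrt M}\Big)\mathbf q^k .
$$

*Proof.* Write $Z=Z_{\max}$ and $T=M/(2Z)$. The claim is trivial if $T<1$, so assume $T\geq1$. For the stationary process, put
$$
D_i(\mathbf q)=\sup_{0\leq t\leq T}\Big(t-\frac{H_i(t)}{q_i}\Big)\in[0,T],\qquad
\varepsilon(\mathbf q)=\max_i\frac{\mathbb ED_i(\mathbf q)}T .
$$
Then $\bar p_i=\mathbb EH_i(T)/T\geq(1-\varepsilon(\mathbf q))q_i$.

Cut time into blocks of length $\tau$. A complete block in which $H_i$ grows by at least $1$ does not increase $t-H_i(t)/q_i^0$. By Markov's inequality, a block fails this condition with probability at most $e\,\eta(\tau)$. Hence
$$
\varepsilon(\mathbf q^0)\leq e\,\eta(\tau)+\tau/T. \tag{4}
$$

Now let $\mathbf q,\mathbf q'$ be consecutive vectors of the sequence, and fix $i$. The number of helps received by $i$ up to time $t$, minus the number of decrements of $X_i$, equals
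$$
\sum_ja_{ij}H_j(t)-\frac{Z_i}rH_i(t)+\mathcal M_i(t), \tag{5}
$$
where $\mathcal M_i$ is a martingale with unit jumps at rate at most $2Z$. By Doob's inequality, $\mathcal M_i^*=\sup_{t\leq T}|\mathcal M_i(t)|$ has mean at most $3\sqrt{ZT}$.

By Chebyshev's inequality, fewer than $M$ requests reach $i$ during $[0,T]$, except with probability at most $1/(ZT)$. Suppose this holds and that $X_i(t)=0$ for some $t\leq T$. Then $X_i$ was never at $M$ during $[0,t]$, so (5) equals $-X_i(0)\leq0$.

Put $\bar q_i=\sum_ja_{ij}q_j\geq\mu$. We have $Z_i/r\leq\bar q_i/q_i'$ and $H_j(t)\geq q_j(t-D_j(\mathbf q))$. Substituting these into (5) gives
$$
t-\frac{H_i(t)}{q_i'}\leq\sum_j\frac{a_{ij}q_j}{\bar q_i}D_j(\mathbf q)+\frac{\mathcal M_i^*}\mu .
$$
The left side is continuous and vanishes at $0$. It does not increase while $X_i\geq1$, because $q_i'\leq1$. So the inequality holds for all $t\leq T$. The weights on the right sum to one, and taking expectations yields
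$$
\varepsilon(\mathbf q')\leq\varepsilon(\mathbf q)+\frac4\mu\sqrt{Z/T}.
$$
Iterate this $k$ times from (4), and use $\tau/T\leq\mu^{-1}\sqrt{Z/T}$ and $5\sqrt2<8$. ∎

**Proof of Theorem 1(a).** Take $\tau=M^{1/4}$ and $\mathbf q^h=\min\{1,(r/Z)^h/\tau\}\mathbf 1$. Lemma 5 applies with $\mu=1/\tau$, and $\mathbf q^k=\mathbf 1$ for some $k\leq C(1+\log M)$. Together with Lemma 4(b), it gives
$$1-\bar p_i\leq CM^{-\alpha/8}+C(1+\log M)M^{-1/4}.\qquad∎$$

**Proof of Theorems 1(b) and 3(b).** Take $\tau=3e/(\kappa_0\delta a_{\min}v_{\min})$, so that $e\,\eta(\tau)\leq\delta/3$ and $1/\tau\leq\delta/3$. Put
$$
\mathbf q^h=\frac{\mathbf v}\tau+x_h\mathbf p^*,\qquad x_h=\min\Big\{1-\frac1\tau,\ \frac{h(r-1)v_{\min}}\tau\Big\}.
$$
These vectors are at most $\mathbf 1$. The equations for $\mathbf v$ and the feasibility of $\mathbf p^*$ give
$$
\frac r{Z_i}\sum_ja_{ij}q^h_j\geq\frac{rv_i}\tau+x_hp_i^*\geq q_i^{h+1}.
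$$
Apply Lemma 5 with $\mu=v_{\min}/\tau$ and $k=\lceil\tau/((r-1)v_{\min})\rceil$. Since $\mathbf q^k\geq(1-\delta/3)\mathbf p^*$, we obtain $\bar{\mathbf p}\geq(1-\delta)\mathbf p^*$ as soon as
$$
M\geq C(r)\,Z_{\max}^2\,a_{\min}^{-4}\,v_{\min}^{-8}\,\delta^{-6}.
$$
Both statements follow from the bounds on $Z_{\max}$, $a_{\min}$ and $v_{\min}$. ∎

### 4.3 Full cooperation with linear capacity

**Proof of Theorem 3(a).** We show that a wave of help can activate the whole network, and that the resulting cooperation lasts much longer than the wait for the wave.

Put $\rho=Z/r<1$. Let $W_i(s,t)$ be the number of debited requests reaching $i$ in $(s,t]$, minus the number of requests sent by $i$ in that interval. This is a difference of independent Poisson processes with rates $Z_i/r\leq\rho$ and $1$. Hence $\mathbb P(\sup_tW_i(s,t)\geq m)\leq\rho^m$.

Start from any state with $X_o\geq1$ for some $o$. Let $k_i<N$ be the distance from $o$ to $i$ in the union of the dimensions. Let $n_i$ be $\sup_tW_i(k_i+3,t)$ plus the number of debited requests reaching $i$ in $(k_i+2,k_i+3]$. Then $\mathbb En_i^2\leq C$. Let $\mathcal E$ be the event that, for every $i$:

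1. no debited request reaches $i$ in $(k_i-1,k_i+2]$;
2. if $i\neq o$, then during $(k_i-1,k_i)$ it sends a free request to a neighbor closer to $o$;
3. $i$ sends at least $n_i$ free requests in $(k_i+1,k_i+2]$.

The values $k_i$ of neighbors differ by at most one. The requests counted in these conditions therefore lie in disjoint parts of the Poisson processes, none of which is used to define any $n_j$. Given all $n_j$, the conditions are independent, with probabilities at least
$$
e^{-3},\qquad \tfrac12(1-1/r)a_{\min},\qquad e^{-1}(1-1/r)^{n_i}/n_i!\,.
$$
Jensen's inequality, applied to the logarithm of their product, gives $\mathbb P(\mathcal E)\geq\pi:=(2L\Delta)^{-CN}$.

Let $\mathcal F$ be the event that $W_i(s,t)\geq M$ for some $i$ and some $0\leq s\leq t\leq T$. Such an interval may be taken to begin with a debited request, so $\mathbb P(\mathcal F)\leq NT\rho^M$. Choose $T=\pi\rho^{-M}/(2N)$, which gives $\mathbb P(\mathcal E\setminus\mathcal F)\geq\pi/2$.

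On $\mathcal E\setminus\mathcal F$, every $X_i$ is positive throughout $[k_i,T]$. To see this, consider a first violation, by $i$ at time $t$. Conditions 1 and 2 give $t>k_i+2$. All requests sent by $i$ in $(k_i+1,t)$ were granted. If $X_i$ visited $M$ during $[k_i+1,t]$, its descent after the last visit implies $\mathcal F$. Otherwise no increment was discarded. Then $X_i(k_i+2)\geq1+n_i$, and the definition of $n_i$ gives $X_i(t)\geq1$. Both cases are contradictions.

Finally, divide time into cycles. A cycle consists of $N$ time units, followed by the possibly empty period until some counter is zero. From any nonzero starting state, this second period has mean at least $\pi(T-N)/2$. By the ergodic theorem for finite chains, the stationary probability that some counter is zero is at most $2N/(\pi(T-N))$, provided $T>N$. For the stated $M$, we have $T>N$ and this bound is at most $\delta$. ∎

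## 5 The role of multiplex network structure

### 5.1 A bound for all rules

Let $Q_{ji}=a_{ij}/Z_j$ be the probability that a request reaching $j$ comes from $i$. For weights $\theta_i\geq0$, define
$$
\sigma_j=\theta_j+\log\sum_iQ_{ji}e^{-r\theta_i}\ \geq\ \theta_j-r(Q\theta)_j, \tag{6}
$$
where the inequality is Jensen's.

**Lemma 6. Limit on cooperation.** *If all rules have exposure at most $K$, then every $j$ with $\sigma_j>0$ satisfies*
$$
Z_j\sigma_j\,\bar p_j\leq e^{K\sum_i\theta_i}\sum_iZ_i\max(-\sigma_i,0).
$$

*Proof.* Let $\Phi=\exp(-\sum_i\theta_iV_i(\omega_i))$, which lies in $[e^{-K\sum_i\theta_i},1]$. Suppose a request reaches $j$. Let $x\in\{0,1\}$ be its decision and $V_j'-V_j$ the change in its value. By anonymity, both are independent of the sender.

Given these and the sender $i$, the factor of $\Phi$ belonging to $i$ is multiplied in expectation by at least $e^{-r\theta_ix}$. This follows from (1) and Jensen's inequality. The average of this bound over the sender is $e^{x(\sigma_j-\theta_j)}$. Using $e^u\geq1+u$ and (1) again, the new value $\Phi'$ satisfies
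$$
\mathbb E\,\frac{\Phi'}\Phi\geq\mathbb E\exp\big(-\theta_j(V_j'-V_j)+x(\sigma_j-\theta_j)\big)\geq1+p_j(\omega_j)\sigma_j .
$$
By the last inequality in (1), a request that reaches nobody does not lower the mean of $\Phi$. Therefore
$$
1\geq\mathbb E\Phi(T)-\mathbb E\Phi(0)\geq\int_0^T\mathbb E\Big[\Phi\sum_iZ_i\sigma_i\,p_i(\omega_i)\Big]dt .
$$
Keep only the term $j$ among the positive terms, bound $\Phi p_i$ by $1$ in the negative ones, divide by $T$, and let $T\to\infty$. ∎

### 5.2 Example

The network is a chain of groups in which help mostly flows toward higher indices. Each dimension also contains cliques, where help circulates and multiplies. We interleave the cliques of the two dimensions, so that every clique except the first is drained through the other dimension.

Choose a rational $\zeta>0$ with $r'<1+\zeta<r<1+2\zeta$. Choose a sequence of positive integers $g_k$, with a period $\ell\geq2$, such that
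$$
g_1=\zeta g_0,\qquad g_{k+1}\leq(1+\zeta/2)g_k\quad\text{when }\ell\nmid k .
$$
If $\zeta\geq1$, one can take $\ell=2$. Otherwise take $g_1\geq2/\zeta$ and return to $g_0$ in steps of one.

Let $w$ be a large integer. The population consists of the groups
$$
U_k=\{k\}\times\{1,\dots,g_k\}\times\mathbb Z_{w^{2\ell}},\qquad 0\leq k\leq n .
$$
The *heads* of dimension 1 are the indices $k\equiv0\pmod{2\ell}$. The heads of dimension 2 are $k=0$ and the indices $k\equiv\ell\pmod{2\ell}$. Each dimension has the following edges:

- If $k$ is a head, $U_k$ is a clique.
- For $k\geq1$, let $h\in\{1,\dots,2\ell\}$ be the distance from $k$ to the nearest head of smaller index. Join every $(k-1,\cdot,x)$ to every $(k,\cdot,y)$ with $y-x\in\{1,\dots,w^{2\ell-h}\}$.

Both dimensions are connected. Once $w$ is fixed, the degrees are bounded and $N=\Theta(n)$.

### 5.3 Properties

In each dimension, the members of a group have the same number of neighbors in any given group. We may therefore index $Z$, $\sigma$ and $Q$ by groups, with $Q_{kk'}$ the probability that a request reaching a member of $U_k$ comes from $U_{k'}$. Implied constants in the $O(\cdot)$ terms below are independent of $n$ and $w$.

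In a given dimension, a member of a head group sends a fraction $1-O(1/w)$ of its requests into its own group. A member of any other group $U_k$ sends a fraction $1-O(1/w)$ to $U_{k-1}$. The index of $U_k$ in that dimension alone is thus
$$
\mathbf 1\{k\text{ is a head}\}+\frac{g_{k+1}}{g_k}\,\mathbf 1\{k<n,\ k+1\text{ is not a head}\}+O(1/w).
$$
This is at most $1+\zeta+O(1/w)$, hence at most some $Z<r$ for large $w$. The index of the multiplex is the average over the two dimensions, so $\mathbf p^*=\mathbf 1$ at ratio $r$.

A positive multiple of $\ell$ is a head in exactly one dimension, and other positive indices are heads in neither. In particular $Z_k\geq g_{k+1}/(2g_k)-O(1/w)$ for $k<n$. We obtain
$$
Z_k\leq\max\{\tfrac12+\zeta,\ 1+\tfrac\zeta2\}+O(1/w)\qquad(1\leq k\leq n), \tag{7}
$$
and, for $1\leq k<n$,
$$
Q_{00}=\frac1{1+\zeta}+O(1/w),\qquad Q_{kk}\leq\frac1{1+2\zeta}+O(1/w),\qquad Q_{k,k-1}=O(1/w). \tag{8}
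$$
The matrix $Q$ is tridiagonal, with positive entries next to the diagonal.

Choose $\lambda\in(0,\tfrac12)$ and $\epsilon>0$ with $r/(1+2\zeta)+r\lambda\leq1-2\epsilon$. By (8), for large $w$ both $\psi_k=\lambda^k$ and $\psi_k=\lambda^{2k}$ satisfy
$$
r(Q\psi)_k\leq(1-\epsilon)\psi_k\qquad(1\leq k<n). \tag{9}
$$

Finally, let $m=\lfloor n/20\rfloor$. Let $Q^{(m)}$ be the restriction of $Q$ to $\{0,\dots,m\}$, and denote its Perron root by $1/r_n$. This matrix is similar to a symmetric tridiagonal matrix with the same diagonal and with off-diagonal entries $\sqrt{Q_{k,k+1}Q_{k+1,k}}=O(w^{-1/2})$. By (8), $r_n=1+\zeta+O(w^{-1/2})$. In view of (7), for large $w$,
$$
r'<r_n<r,\qquad Z_k<r_n\quad(k\geq1). \tag{10}
$$
We now fix $w$. Constants below may depend on $w$, but not on $n$, $K$ or the rules.

**Proof of Theorem 2(a).** Give the members of $U_k$ the weight $\theta_k=t\lambda^k$. By (6) and (9),
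$$
\sigma_k\geq\epsilon t\lambda^k\quad(1\leq k<n),\qquad \sigma_n\geq-rt\lambda^{n-1}.
$$
For a large constant $t$ we also have $\sigma_0\geq t(1-r\lambda)+\log Q_{01}\geq\epsilon t$. The sum of the weights over all individuals is bounded, and the indices $Z_j$ are bounded above and away from zero. Lemma 6 gives
$$
\bar p_j\leq Ce^{CK}\lambda^{n-k}\qquad(j\in U_k,\ k<n).
$$
Use $\bar p_j\leq1$ on the last $C'(K+1)$ groups, for a large constant $C'$. The remaining groups contribute a bounded geometric sum. ∎

**Proof of Theorem 2(b).** Take the ratio $r_n$, with $n$ large.

*The steady state.* Let $f$ be a positive left Perron vector of $Q^{(m)}$. Put $p_k=f_k/(g_kZ_k)$ for $k\leq m$ and $p_k=0$ for $k>m$. For $k\leq m$, the total payoff of $U_k$ is proportional to $r_n(fQ^{(m)})_k-f_k=0$, and it is shared equally by the members.

Scale $f$ so that $\max_kp_k=p_{k^*}=1$, and then raise $p_k$ to $1$ for all $k>k^*$. The payoffs of groups $k\leq k^*$ do not decrease. Members of groups $k>k^*$ now receive $r_n-Z_k>0$, by (10). The resulting vector is feasible, so $p^*=1$ on all groups $k\geq m$. For large $n$ these contain at least $9N/10$ individuals.

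*The weights.* Let $u$ be the right Perron vector of $Q^{(m)}$, with $u_0=1$, extended by zero for $k>m$. By (9) and $r_n<r$, the maximum of $u_k/\lambda^{2k}$ cannot occur at any $k\geq1$. Thus $u_k\leq\lambda^{2k}$. Put
$$
\chi=\frac{2r\lambda^{m-1}}\epsilon,\qquad \psi_k=u_k+\chi\lambda^k .
$$
The equation $u_k=r_n(Qu)_k$ fails only at $k=m+1$, and there by at most $r\lambda^{2m}=\epsilon\chi\lambda^{m+1}/2$. Hence (9) gives
$$
\psi_k-r_n(Q\psi)_k\geq
\begin{cases}
-r\chi,&k=0,\\
\epsilon\chi\lambda^k/2,&1\leq k<n,\\
-r\chi\lambda^{n-1},&k=n.
\end{cases} \tag{11}
$$

Take $\theta=t\psi$ with $0<t\leq1$. At $k=0$ we use the slack in Jensen's inequality in (6). The $\psi$-value of the sender is either $\psi_0$ or $\psi_1$. These values lie in $[0,2]$ and differ by at least $3/4$, and by (8) their probabilities are bounded away from zero. Consequently
$$
\sigma_0\geq-r\chi t+\kappa t^2
$$
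for a constant $\kappa>0$. Choose $t=r\chi/\kappa$, which is at most $1$ for large $n$. Then $\sigma_0\geq0$, and the sum of all weights is at most $C\lambda^m$.

By (6) and (11), only $\sigma_n$ can be negative. Lemma 6 yields
$$
\bar p_j\leq C\exp(CK\lambda^m)\,\lambda^{n-k}\qquad(j\in U_k,\ 1\leq k<n).
$$
Total cooperation is therefore bounded whenever $K\leq\lambda^{-m}$, and $\lambda^{-m}\geq e^{\gamma N}$ for a constant $\gamma>0$. ∎

## 6 Conclusion

The neighborhood importance index decides whether full cooperation is feasible. In one dimension, a fixed margin above its maximum also makes almost full cooperation attainable with a bounded risk of loss. In two dimensions it does not: the required exposure can be linear in the population size above the threshold, and exponential in general.

The example also shows where the cost comes from. Suppose its individuals kept a separate counter for each dimension. The dimensions would then evolve independently, and at ratio $r$ Theorem 1(a) would restore almost full cooperation with constant exposure. A single shared state can thus be far more demanding than two separate ones.

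Several questions remain open. We have not treated synchronous rounds or the adaptive choice of dimension in [1], and the polynomial exponents in Theorem 1 are not optimized. For randomized rules, Theorem 2 bounds the exposure but not the number of states, since rare transitions allow a few states to represent a large reserve.
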